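\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\fin}{{\dashv}}
\newcommand{\ground}{\mathit{ground}}
\newcommand{\insts}{\mathit{inst}}
\newcommand{\pr}[1]{\mathit{#1}}

\title{On necessary and sufficient conditions\\ for completeness of pruned SLD-trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Pruning the search space of a logic program may remove answers required by its specification. The known conditions that exclude this are only sufficient, and those for the cut need the pruned tree to be finite. We give necessary and sufficient conditions, for finite definite programs, in two settings. The first is clause selection under arbitrary selection rules, where a choice of clauses permitted for an atom is also permitted for its instances. The second is depth-first execution under the Prolog selection rule, with cuts anywhere and with possibly infinite computations. There the condition is checked one procedure at a time, and it also characterizes correctness in the presence of red cuts.

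We also show that the selection rule matters. For function-free programs with clause selection, completeness of all finite pruned trees is undecidable under arbitrary selection rules, and 2EXPTIME-complete under that of Prolog.
\end{abstract}

\section{Introduction}

A logic program is complete when it has every answer that its specification asks for. Practical programs are run with parts of their search space pruned away, and then completeness has to be established anew. Drabent \cite{Dra15} gave two sufficient conditions for this, one for pruning viewed as clause selection and one for the cut. Neither is necessary, nor is the later generalization of the second \cite{Dra17}. They fail already for programs of three clauses.

This paper replaces them by necessary and sufficient conditions. Th.\,\ref{th:selection} characterizes completeness of all the trees, and of all the finite trees, permitted by a clause selection policy that is closed under instantiation. Our main result, Th.\,\ref{th:cut}, does the same for definite programs with cuts, executed as in Prolog. The cuts may occur anywhere, completeness may depend on the order of answers, and the pruned tree may be infinite. The second condition speaks about single atoms, while the first needs conjunctions. Th.\,\ref{th:limits} explains this difference.

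\paragraph{Related work.}
Without pruning, completeness is proved by means of covered atoms \cite{Sha83}, possibly with a level mapping \cite{DM93}. See \cite{Dra16}, where necessity of such conditions is also studied. For pruning, the closest results are the following. The clause selection theorem of \cite[Sect.\,4.1]{Dra15}, also presented in \cite{Dra16}, is the special case of Th.\,\ref{th:selection} in which only ground atoms are specified. The need for existential specifications, which we use, was noted in the discussion section of \cite{Dra15}. The theorem of \cite[Sect.\,4.2]{Dra15} deals with cuts in the last clause of a procedure. The strongest result for the cut that we know of is \cite[Th.\,5.4]{Dra17}. It allows cuts in any clause, and gives a sufficient condition for finite pruned trees. Correctness of programs whose wrong answers are removed by cuts (``red cuts'') is left there for future work.

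Our method combines several older ideas. Assertions that relate a call to its answers, and need not be closed under substitution, come from \cite{DM88}. The description of Prolog by sequences of answers is standard \cite{DebM88}. It was used, together with bounds on the depth of calls, for abstract interpretation in \cite{LRV02}. Our rule for the cut imitates the replacement of the failure continuation in continuation semantics \cite{BV89}. Summarizing a call by a set of possible results is familiar from pushdown games \cite{Wal01} and context-free games \cite{BSSK13}. Context-free games are undecidable in general and decidable for left-to-right strategies \cite{MSS06}. Th.\,\ref{th:limits} transfers this phenomenon to logic programs. Its undecidability proof is modelled on these games, including the device of objecting to an illegal move.

\paragraph{Preliminaries.}
For the basic notions see \cite{Apt97}. Programs are finite sequences of definite clauses. Clauses are standardized apart, and mgu's are idempotent and relevant. An {\em answer} of a tree is its root instantiated by the mgu's of a successful branch. The empty query is $\Box$. We write $\insts(A)$ for the set of instances of an atom $A$, and $\ground(A)$ for the ground ones. Sets of atoms and sets of queries are taken to be closed under renaming, and functions on them do not distinguish variants.

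A {\em specification} is a set $S$ of ground atoms. A ground atom is {\em covered} by a clause w.r.t.\ $S$ if it is the head of a ground instance of the clause whose body atoms belong to $S$.

Sect.\,\ref{sec:trees} describes the two kinds of pruning, and Sect.\,\ref{sec:proving} presents the conditions. Sect.\,\ref{sec:limits} compares selection rules. A discussion follows. The three theorems are proved in the Appendix.

\section{Pruned trees and completeness}
\label{sec:trees}

Following \cite{Dra15}, a tree with root $Q$ is {\bf complete} w.r.t.\ $S$ if each ground instance of $Q$ that is true in $S$ is an instance of an answer of the tree.

\subsubsection{Clause selection.}
We first say which clauses may be used for a selected atom.

\begin{definition}
A {\bf control} $c$ for a program $P$ assigns to each atom $A$ a finite set $c(A)$ of programs made of clauses of $P$. It is {\bf monotone} if $c(A)\subseteq c(A\theta)$ for all $A,\theta$.

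A {\bf $c$-tree} is built like an SLD-tree. In each nonempty node an atom $A$ and a program $\Pi\in c(A)$ are chosen. The children of the node are its resolvents on $A$ with the clauses of $\Pi$, in their order. Choices in distinct nodes are independent, even when the nodes are labelled by the same query.
\end{definition}

A {\em split} \cite{Dra15} consists of programs $\Pi_1,\ldots,\Pi_n$ and specifications $S_1,\ldots,S_n$. With $S=\bigcup_i S_i$, it determines the monotone control
\begin{equation}
\label{eq:split}
c(A)=\{\,\Pi_i \mid \ground(A)\cap S\subseteq S_i\,\}.
\end{equation}
Its $c$-trees are the csSLD-trees {\em compatible} with the split (a c-selection rule being understood as a function of the node).

\subsubsection{The cut.}
When dealing with the cut we allow the symbol $!$ in clause bodies, and always select the leftmost atom. A node $!,Q$ has the single child $Q$. The control need not be monotone, but each $c(A)$ has to be nonempty. Ordinary Prolog execution is the case $c(A)=\{P\}$. Other controls combine the cut with clause selection.

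\begin{definition}
A {\bf run} for an atom $A$ is the depth-first, left-to-right traversal of such a $c$-tree for $A$, modified as follows. When a node $!,Q$ is visited, take the path leading to its parent from the node to which the clause with this cut was applied. All the unvisited children of the nodes of this path are discarded, with their subtrees.

The visited nodes form a {\bf pruned LD-tree} for $A$. The {\bf output} of the run is the sequence of answers in the order they are found, followed by a symbol $\fin$ if the traversal terminates.
\end{definition}

For $c(A)=\{P\}$ there is one pruned LD-tree for $A$, that of \cite{Dra17}. Only visited nodes belong to it. So completeness of an infinite pruned LD-tree means that Prolog finds each required answer after finitely many steps. Non-atomic queries $Q$ are handled by adding a clause $p(\bar X)\gets Q$, where $p$ is new and $\bar X$ are the variables of $Q$.

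\section{Proving completeness of pruned trees}
\label{sec:proving}

\subsection{Clause selection under any selection rule}

Here programs contain no cuts, and queries are treated as multisets of atoms.

Covering an atom by a ground clause instance fixes the values of the local variables of the clause. This may be too early, as the right values may depend on clause selections made later. So we allow a specification to be extended by non-ground queries. Such a query is read existentially: some instance of it has to be computed.

\begin{definition}
Let $\QQ$ be a set of nonempty queries. A query is {\bf composed of} $\QQ$ if it can be partitioned into zero or more members of $\QQ$, called {\bf blocks}, no two of which share a variable.

A query $A,R$ is {\bf covered at} $A$ by a clause $C$ w.r.t.\ $\QQ$ if, for some substitution $\delta$, there is an instance $A\delta\gets\bar B$ of $C$ such that $\bar B,R\delta$ is composed of $\QQ$.

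The set $\QQ$ is {\bf covered} (under a control $c$) if, for each $K\in\QQ$, each atom $A$ of $K$ and each $\Pi\in c(A)$, the query $K$ is covered at $A$ by a clause of $\Pi$ w.r.t.\ $\QQ$. It is {\bf recurrently covered} if moreover, under some level mapping $\QQ\to\NN$, the blocks can always be chosen to have lower levels than $K$.
\end{definition}

\begin{theorem}[Clause selection]
\label{th:selection}
Let $c$ be a monotone control for a program without cuts, and $S$ a specification.
\begin{enumerate}
\item All finite $c$-trees are complete w.r.t.\ $S$ iff $S$ is a subset of a covered set of queries.
\item All $c$-trees are complete w.r.t.\ $S$ iff $S$ is a subset of a recurrently covered set of queries.
\end{enumerate}
Both equivalences also hold when only the trees with root in $S$ are considered.
\end{theorem}

Under the control (\ref{eq:split}), the set $S$ itself is covered iff each atom of each $S_i$ is covered by a clause of $\Pi_i$. This is the covering condition of \cite[Sect.\,4.1]{Dra15}, so the case of finite trees in that theorem follows from part 1. Its other two cases, of recurrent and of acceptable programs, follow from part 2. For a recurrent program this is immediate. If the program is acceptable w.r.t.\ $S'$ then it is correct w.r.t.\ $S'$, and complete w.r.t.\ $S$ by \cite[Sect.\,3]{Dra15}. So $S\subseteq S'$, and the levels decrease in every covering instance. In particular, the Prolog selection rule, assumed in \cite{Dra15} for this case, is not needed.

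\begin{example}
Let $\Pi_1=\{q\gets p(Y).\ \ p(a).\}$ and $\Pi_2=\{q\gets p(Y).\ \ p(b).\}$, and let $c(A)=\{\Pi_1,\Pi_2\}$ for all $A$. The set $\{q,\,p(Y)\}$ is recurrently covered, with levels $1$ and $0$. Hence all $c$-trees are complete w.r.t.\ $\{q\}$.

No choice of $S_1,S_2$ yields this by the theorem of \cite{Dra15}. Both programs would have to be permitted for $p(Y)$ by (\ref{eq:split}), so each specified $p$-atom would have to be covered by both. Thus no $p$-atom is specified, and $q$ is not covered.
\end{example}

\subsection{The cut in any clause}

We begin with an obstacle to the earlier methods.

\begin{example}
Consider the program $\;p(X)\gets q(X),!.\ \ q(a).\ \ q(b).\;$ The pruned LD-tree for $p(X)$ is complete w.r.t.\ $\{p(a)\}$. This is no longer so when the two facts are exchanged. However, the exchange preserves all the hypotheses of the theorems on the cut in \cite{Dra15,Dra17}. So these theorems do not apply to this tree, for any specification containing $p(a)$.
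\end{example}

Hence something has to be said about the order of answers. It turns out to be enough to distinguish the results we are waiting for, the answers that may precede them, and the rest.

\begin{definition}
A {\bf claim} is a triple $(A,N,G)$, where $A$ is an atom (up to renaming), $N\subseteq\insts(A)$, $G\subseteq\insts(A)\cup\{\fin\}$ and $N\cap G=\emptyset$. The {\bf decisive element} of an output is its first element outside of $N$, if there is one.

The claim is {\bf valid} if each run for $A$ has a decisive element, and this element is in $G$. It is {\bf semi-valid} if no run for $A$ has a decisive element outside of $G$.
\end{definition}

For $H\in\ground(A)$, let $G_H$ consist of those instances of $A$ of which $H$ is an instance, and put
\[
\kappa(A,H)=(A,\ \insts(A)\setminus G_H,\ G_H).
\]
All pruned LD-trees for $A$ are complete w.r.t.\ $S$ iff the claims $\kappa(A,H)$, for $H\in S\cap\ground(A)$, are valid. All the finite ones are complete iff these claims are semi-valid.

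Claims also express correctness. Let $N=\{A'\in\insts(A)\mid S\models A'\}$. Then $(A,N,\{\fin\})$ is semi-valid iff all the answers that survive pruning are correct w.r.t.\ $S$. It is valid iff, additionally, all runs for $A$ terminate.

To check a claim we step through the clauses of one procedure. A partly executed clause, called a {\em state}, is a clause $H\gets Q$ taken up to renaming. The {\em entry states} of $A$ and $\Pi$ are the clauses $(H\gets Q)\theta$, where $H\gets Q$ is a clause of $\Pi$ (renamed apart) and $\theta$ is an mgu of $A$ and $H$. They are ordered as in $\Pi$. For a state $s=(H\gets B,Q)$ and $B'\in\insts(B)$, rename $B'$ apart from $s$ and put
\[
s[B']=(H\gets Q)\theta,
\]
where $B\theta=B'$ and $\theta$ binds only variables of $B$. This is the state reached when the call $B$ returns the answer $B'$.

We define two properties of states. Informally, $W_0(s)$ says that executing $s$ settles the claim. The weaker $W_1(s)$ also allows backtracking out of $s$, after producing only answers from $N$.

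\begin{definition}
\label{def:covered}
Let $\KK$ be a set of claims and $\kappa=(A,N,G)$ a claim. Put $e=1$ if $\fin\in G$, and $e=0$ otherwise. For $f\in\{0,1\}$, define $W_f(s)$ by induction on the length of the body of $s$.
\begin{itemize}
\item[(a)] $W_f(H\gets\Box)$ iff $H\in G$, or $H\in N$ and $f=1$.
\item[(b)] $W_f(H\gets\,!,Q)$ iff $W_e(H\gets Q)$.
\item[(c)] For $s=(H\gets B,Q)$ with $B\neq{!}$, $W_f(s)$ iff there is $(B,N',G')\in\KK$ such that
\begin{itemize}
\item $W_1(s[B'])$ for each $B'\in N'$,
\item $W_0(s[B'])$ for each atom $B'\in G'$, and
\item $f=1$ if $\fin\in G'$.
\end{itemize}
\end{itemize}
The claim $\kappa$ is {\bf covered} w.r.t.\ $\KK$ if, for each $\Pi\in c(A)$, the entry states $s_1,\ldots,s_m$ of $A$ and $\Pi$ satisfy one of the following:
\begin{itemize}
\item $W_0(s_i)$ for some $i$, and $W_1(s_j)$ for all $j<i$;
\item $e=1$, and $W_1(s_j)$ for all $j$.
\end{itemize}
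The set $\KK$ is {\bf covered} if each of its members is covered w.r.t.\ $\KK$. It is {\bf recurrently covered} if, under some level mapping $\KK\to\NN$, each member is covered w.r.t.\ the set of members of lower level.
\end{definition}

The cut is dealt with entirely by (b). Backtracking over a cut ends the call, so it is acceptable exactly when $\fin\in G$.

\begin{theorem}[The cut]
\label{th:cut}
Let $P$ be a program with cuts, and $c$ a control for $P$ such that each $c(A)$ is nonempty.
\begin{enumerate}
\item A set of claims consists of semi-valid claims iff it is a subset of a covered set.
\item A set of claims consists of valid claims iff it is a subset of a recurrently covered set.
\end{enumerate}
In particular, all pruned LD-trees for an atom $A$ are complete w.r.t.\ $S$ iff some recurrently covered set contains $\kappa(A,H)$ for each $H\in S\cap\ground(A)$. All the finite ones are complete iff some covered set contains these claims.
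\end{theorem}

\begin{example}
\label{ex:mex}
The following program enumerates the numbers missing from a list, and finds the least of them. There is no clause for $\pr{fail}$, and the control is that of Prolog.
\[
\begin{array}{l@{\qquad}l}
\pr{nat}(0). & \pr{out}(E,L)\gets m(E,L),!,\pr{fail}.\\
\pr{nat}(\pr{sc}(X))\gets\pr{nat}(X). & \pr{out}(E,L).\\
m(E,[E|L]). & \pr{gap}(L,X)\gets\pr{nat}(X),\pr{out}(X,L).\\
m(E,[F|L])\gets m(E,L). & \pr{least}(L,X)\gets\pr{gap}(L,X),!.
\end{array}
\]
We identify a number $k$ with $\pr{sc}^k(0)$. Below, $l$ is a ground list and $|l|$ is its length. For a ground atom $B$ let
\[
\pr{yes}(B)=(B,\emptyset,\{B\}),\quad
\pr{no}(B)=(B,\emptyset,\{\fin\}),\quad
\pr{end}(B)=(B,\{B\},\{\fin\}).
\]
Let $k_l$ be the least number not in $l$. Take the following claims, with the levels shown on the right.
\[
\begin{array}{l@{\quad}l}
\pr{no}(\pr{fail}) & 0\\
(\pr{nat}(X),\{\pr{nat}(j)\mid j<k\},\{\pr{nat}(k)\}) & k\\
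\pr{yes}(m(k,l))\mbox{ for }k\in l,\quad \pr{no}(m(k,l))\mbox{ for }k\notin l & |l|\\
\pr{no}(\pr{out}(k,l))\mbox{ for }k\in l & |l|+1\\
\pr{yes}(\pr{out}(k,l))\mbox{ and }\pr{end}(\pr{out}(k,l))\mbox{ for }k\notin l & |l|+1\\
(\pr{gap}(l,X),\{\pr{gap}(l,j)\mid j<k,\,j\notin l\},\{\pr{gap}(l,k)\})\mbox{ for }k\notin l & k+|l|+2\\
(\pr{least}(l,X),\emptyset,\{\pr{least}(l,k_l)\}) & k_l+|l|+3\\
(\pr{least}(l,X),\{\pr{least}(l,k_l)\},\{\fin\}) & k_l+|l|+3
\end{array}
\]
The atoms $\pr{fail}$ and $m(k,[\,])$ have no entry states, and their claims have $e=1$. Every other claim for $\pr{nat}$ or $m$ is covered by means of the first clause, or of the second clause and a claim one level lower.

Let $s_1,s_2$ be the entry states of $\pr{out}(k,l)$. If $k\in l$ then $e=1$. By $\pr{yes}(m(k,l))$ and (b), $W_0(s_1)$ follows from $W_1(\pr{out}(k,l)\gets\pr{fail})$, which holds by $\pr{no}(\pr{fail})$. If $k\notin l$ then $\pr{no}(m(k,l))$ gives $W_1(s_1)$. By (a), we have $W_0(s_2)$ for the claim $\pr{yes}$, and $W_1(s_2)$ for the claim $\pr{end}$.

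For $\pr{gap}$, apply the $k$-th claim for $\pr{nat}$. For $j<k$, the state $\pr{gap}(l,j)\gets\pr{out}(j,l)$ satisfies $W_1$, by $\pr{no}(\pr{out}(j,l))$ or by $\pr{end}(\pr{out}(j,l))$. For $j=k$ it satisfies $W_0$, by $\pr{yes}(\pr{out}(k,l))$. For $\pr{least}$, apply the claim for $\pr{gap}$ with $k=k_l$, whose second component is empty. It remains to check $W_e(\pr{least}(l,k_l)\gets\Box)$, which holds for both claims.

So the set is recurrently covered, and all its claims are valid. The infinite pruned LD-tree for $\pr{gap}(l,X)$ is complete w.r.t.\ $\{\pr{gap}(l,k)\mid k\notin l\}$. The query $\pr{least}(l,X)$ terminates, and its set of answers is $\{\pr{least}(l,k_l)\}$. The latter depends on both cuts and on the order of the answers of $\pr{nat}$.
\end{example}

\section{The role of the selection rule}
\label{sec:limits}

Th.\,\ref{th:selection} employs conjunctions, and Th.\,\ref{th:cut} employs sets of answers. To see whether simpler objects would do, we look at function-free programs, whose only terms are variables and constants.

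\begin{theorem}
\label{th:limits}
Consider the following problem. Given a split, with function-free programs without cuts and with finite function-free specifications $S_i$, decide whether all the finite compatible trees with root in $S=\bigcup_i S_i$ are complete w.r.t.\ $S$.
\begin{enumerate}
\item The problem is $\mathrm{\Pi}^0_1$-complete, hence undecidable.
\item It is 2EXPTIME-complete when only the trees built under the Prolog selection rule are considered.
\end{enumerate}
Both lower bounds hold when all $S_i$ are the same one-element set.
\end{theorem}

By part 1, the positive instances are not recursively enumerable. So no sound method with finite, mechanically checkable proofs establishes all of them. Now a set of queries of bounded length over the symbols of the split is finite up to renaming, and it is decidable whether it is covered. Hence for some of these splits Th.\,\ref{th:selection}, applied over their own symbols, needs queries of unbounded length.

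Herbrand interpretations and call-success specifications over these symbols have exponential size. By part 2, unless $\mathrm{NEXPTIME}=\mathrm{2EXPTIME}$, no condition that uses auxiliary data of exponential size and can be checked in exponential time is necessary and sufficient for clause selection. This holds even under the Prolog selection rule.

\section{Discussion}

\paragraph{Declarativeness.}
The condition of Th.\,\ref{th:selection} depends neither on the order of clauses nor on the order of atoms. That of Th.\,\ref{th:cut} depends on both, as does the property it characterizes. Still, it does not mention derivations, trees or backtrack points. A claim is checked using only the clauses of its own procedure and the claims about the procedures called there.

\paragraph{Approximate specifications.}
Claims need to describe the order of answers only where it matters. For instance, Ex.\,\ref{ex:mex} says nothing about what $m$ does after its first success. At the extreme, take a program without cuts and $c(A)=\{P\}$, and suppose that each atom of $S$ is covered w.r.t.\ $S$. Then the claims $\kappa(A,H)$ for $H\in S\cap\ground(A)$, together with the trivial claims $(A,\insts(A),\{\fin\})$, form a covered set. Indeed, the trivial claims give $W_1$ for all the states involved. The others give $W_0$ for each state that has a ground instance with head $H$ and body in $S$. So a usual proof by covered atoms needs no additional information.

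\paragraph{Future work.}
Th.\,\ref{th:cut} does not deal with the cut combined with delays, or with built-ins that have side effects. As in \cite{Dra15,Dra17}, specifications are arbitrary sets here. A formal language for claims would be needed to mechanize the proofs.

\subsubsection{Conclusion.}
Reasoning by covering characterizes completeness under pruning, once the right objects are covered. For monotone clause selection under arbitrary selection rules, these are existentially read queries. For Prolog execution with cuts, they are claims about single atoms. In both cases covering alone characterizes completeness of the finite trees, and adding a level mapping into $\NN$ characterizes completeness of all trees.

\appendix
\section*{Appendix}

\subsection*{Clause selection}

\begin{proof}[of Th.\,\ref{th:selection}]
{\em Sufficiency.}
Let $\QQ\supseteq S$ be covered, $T$ a $c$-tree with root $Q_0$, and $Q_0\theta$ a ground instance true in $S$. We construct a path in $T$. For each node $Q$ of the path, with $\varphi$ the composition of the mgu's leading to $Q$, we maintain a substitution $\sigma$ such that
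\begin{equation}
\label{eq:inv}
Q_0\varphi\sigma=Q_0\theta \quad\mbox{and}\quad Q\sigma\mbox{ is composed of }\QQ.
\end{equation}
At the root take $\sigma=\theta$, each atom being a block.

Let $Q$ be nonempty, with an atom $A$ and $\Pi\in c(A)$ chosen in $T$. The atom $A\sigma$ lies in a block $K=(A\sigma,R)$, and $\Pi\in c(A\sigma)$ by monotonicity. So some clause $C$ of $\Pi$ has an instance $C\gamma=(A\sigma\delta\gets\bar B)$ with $\bar B,R\delta$ composed of $\QQ$. We may assume that $\delta$ binds only variables of $K$ and, after renaming, that $K\delta,\bar B$ shares no variable with the other blocks. Then $\delta$ does not change the other blocks.

Take $C$ standardized apart. Let $\tau$ agree with $\gamma$ on $C$, and with $\sigma\delta$ on $Q_0\varphi$ and $Q$. It unifies $A$ with the head of $C$. Thus $Q$ has a child $Q'$ obtained by $C$ with an mgu $\mu$, and $\tau=\mu\sigma'$ for some $\sigma'$. We have $Q_0\varphi\mu\sigma'=Q_0\theta\delta=Q_0\theta$. Also, $Q'\sigma'$ is $Q\sigma$ with $K$ replaced by $\bar B,R\delta$. So (\ref{eq:inv}) holds for $Q'$.

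The path can thus be extended until it reaches $\Box$. It is finite if $T$ is. It is also finite if $\QQ$ is recurrently covered, since then each step replaces a block by finitely many blocks of lower level, and the multiset ordering is well-founded \cite{DerM79}. At $\Box$, (\ref{eq:inv}) says that $Q_0\theta$ is an instance of an answer of $T$.

\smallskip\noindent{\em Necessity.}
We use only the trees with root in $S$. Such a tree is complete iff it contains $\Box$. Note that if a resolvent of $K$ on $A$ with $C$ is empty or belongs to $\QQ$, then $K$ is covered at $A$ by $C$.

For part 1, let $\QQ$ consist of the nonempty queries all of whose finite $c$-trees contain $\Box$. Then $S\subseteq\QQ$. Take $K\in\QQ$, an atom $A$ of $K$, and $\Pi\in c(A)$. Suppose that no resolvent of $K$ on $A$ with a clause of $\Pi$ is empty or in $\QQ$. Then each of them has a finite $c$-tree without $\Box$. Placing these trees below $K$ contradicts $K\in\QQ$.

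For part 2, define a {\em $d$-tree} like a $c$-tree, except that only the nodes of depth less than $d$ are expanded. The level of a query is the least $d$, if any, such that all its $d$-trees contain $\Box$. Let $\QQ$ consist of the nonempty queries that have a level. If $K\in\QQ$ has level $d$ then $d\geq1$. The argument above, applied to $(d-1)$-trees, gives for each $A$ and $\Pi$ a resolvent of level less than $d$. So $\QQ$ is recurrently covered.

Suppose that $H\in S$ has no level. Then for each $d$ it has a $d$-tree without $\Box$. Up to renaming there are finitely many such trees for each $d$, and truncating one for $d+1$ gives one for $d$. By K\"onig's lemma, $H$ has a $c$-tree without $\Box$, a contradiction. Hence $S\subseteq\QQ$.
\qed
\end{proof}

\subsection*{The cut}

We first put runs into their usual recursive form (cf.\ \cite{DebM88,LRV02}). An {\em execution} of a state outputs a sequence of atoms. It may end {\em normally}, end {\em by a cut}, or never end.

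\begin{lemma}
\label{lem:runs}
Runs proceed as follows, all the nested runs making their choices independently.
\begin{itemize}
\item[(R)] A run for $A$ chooses $\Pi\in c(A)$ and executes the entry states of $A$ and $\Pi$ in turn, moving on whenever an execution ends normally. It outputs $\fin$ and stops when an execution ends by a cut, or when no entry state is left.
\item[(E1)] The execution of $H\gets\Box$ outputs $H$ and ends normally.
\item[(E2)] An execution of $H\gets\,!,Q$ is one of $H\gets Q$, except that it ends by a cut whenever the latter ends.
\item[(E3)] An execution of $s=(H\gets B,Q)$, where $B\neq{!}$, starts a run for $B$. Whenever this run outputs an atom $B'$, it is suspended and $s[B']$ is executed. If that execution ends normally then the run is resumed. If it ends by a cut then so does the execution of $s$. If the run outputs $\fin$ then the execution of $s$ ends normally. The output of $s$ consists of the outputs of the states $s[B']$.
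\end{itemize}
\end{lemma}

\begin{proof}
Label each node $Q$ of the tree for $A$ by $A\varphi\gets Q$, where $\varphi$ is the composition of the mgu's leading to $Q$. The children of the root are labelled by the entry states. We follow, by induction on its length, the remaining body of the clause applied at the root.

For an empty body we get (E1). A cut of this clause discards every alternative left open so far. So the run ends as soon as the subtree below the cut has been traversed. This is expressed by (E2), and by the treatment of ending by a cut in (E3) and (R).

Consider a node labelled $s=(H\gets B,Q)$. Until $B$ has been completely resolved, the descendants of the node form an arbitrary $c$-tree for $B$, with an instance of $Q$ appended to each node. As clauses are standardized apart and mgu's are relevant, these steps neither bind nor introduce any variable of $s$ that is not in $B$. So a success with answer $B'$ is labelled $s[B']$, up to renaming. A cut introduced inside the tree for $B$ stands to the left of $Q$. Hence it is executed inside that tree, and discards the same nodes as in a run for $B$, with everything below them. A cut introduced below a success of $B$ discards only nodes below that success. This gives (E3).
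\qed
\end{proof}

Define a {\em $0$-run} to output nothing and never end. A {\em $(d+1)$-run} proceeds as in Lemma~\ref{lem:runs}, with $d$-runs started in (E3). Runs are also called {\em $\infty$-runs}, and we put $\infty+1=\infty$. Let $V_d$ and $U_d$ be the sets of claims that are valid and semi-valid, respectively, when runs are replaced by $d$-runs. Thus $V_0=\emptyset$, and $U_0$ contains all claims.

\begin{lemma}
\label{lem:limits}
$U_\infty=\bigcap_{d\in\NN}U_d$, \ $V_0\subseteq V_1\subseteq\cdots$, \ and \ $V_\infty=\bigcup_{d\in\NN}V_d$.
\end{lemma}

\begin{proof}
Each run determines a $d$-run, its $d$-truncation. This agrees with the run until a run of nesting depth $d$ is started, and is silent afterwards. Every $d$-run arises in this way, as the sets $c(A)$ are nonempty. The outputs of the truncations of a run are prefixes of its output. They grow with $d$, and eventually contain any given finite prefix. This implies all the statements except $V_\infty\subseteq\bigcup_d V_d$.

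Suppose that a valid claim belongs to no $V_d$. Then for each $d$ some run reaches nesting depth $d$, and so visits at least $d$ nodes, before it outputs its decisive element. Consider the finite initial parts of runs in which no decisive element has been output. Ordered by extension, they form an infinite tree. It is finitely branching, as the sets $c(A)$ are finite. By K\"onig's lemma some run has no decisive element, a contradiction.
\qed
\end{proof}

Let $F(\KK)$ be the set of claims covered w.r.t.\ $\KK$. By Df.\,\ref{def:covered}, $F$ is monotone. The next lemma is the core of the proof.

\begin{lemma}
\label{lem:step}
$F(V_d)=V_{d+1}$ and $F(U_d)=U_{d+1}$, for each $d\in\NN\cup\{\infty\}$.
\end{lemma}

\begin{proof}
We treat both equalities together. Let $\KK$ be $V_d$ or $U_d$, and fix a claim $\kappa=(A,N,G)$. In this proof executions start $d$-runs, and ending by a cut is counted as outputting $\fin$. We give each execution one of three verdicts.
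\begin{itemize}
\item If it has a decisive element, it is {\em good} when this element is in $G$, and {\em bad} otherwise.
\item If it has none and ends normally, it is {\em neutral}.
\item If it has none and never ends, we call it {\em open}. It is then bad in the case of $V_d$, and good in the case of $U_d$.
\end{itemize}
Runs get verdicts w.r.t.\ any claim in the same way, and are never neutral. So a claim is in $\KK$ iff all its $d$-runs are good. We have to show that $\kappa$ is covered w.r.t.\ $\KK$ iff all the $(d+1)$-runs for $A$ are good.

Call a state {\em $0$-good} if all its executions are good, and {\em $1$-good} if none of them is bad. A state that is $1$-good but not $0$-good has a neutral execution. We show, by induction on the length of the body of $s$, that
\begin{equation}
\label{eq:W}
W_f(s)\quad\mbox{iff}\quad s\mbox{ is $f$-good}.
\end{equation}

For an empty body this is immediate from (E1). For $s=(H\gets\,!,Q)$, rule (E2) keeps the verdict of a good or bad execution of $H\gets Q$. It makes a neutral one good if $e=1$, and bad if $e=0$. So $s$ is $f$-good iff $H\gets Q$ is $e$-good, as required.

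Let $s=(H\gets B,Q)$ with $B\neq{!}$. An execution of $s$ is given by a $d$-run $r$ for $B$, and an execution of $s[B']$ for each occurrence of an atom $B'$ in the output of $r$. These can be chosen independently (some may remain unused). By (E3), the verdict is the first non-neutral verdict of the executions of the states $s[B']$. If all of them are neutral, then the execution of $s$ is neutral when $r$ outputs $\fin$, and open otherwise.

Assume that $W_f(s)$ holds due to $(B,N',G')\in\KK$, and take an execution of $s$. Its run $r$ is good w.r.t.\ this claim. By the inductive assumption, the executions for the atoms that precede the decisive element of $r$ (for all its atoms, if there is no such element) are good or neutral. If one of them is good then so is the execution of $s$. Otherwise there are three cases.
\begin{itemize}
\item The decisive element of $r$ is an atom $B'\in G'$. Then the execution of $s[B']$ is good, hence so is that of $s$.
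\item It is $\fin\in G'$. Then $f=1$, and the execution of $s$ is neutral.
\item The run $r$ is open. Then the execution of $s$ is open too, and it is good because $r$ is.
\end{itemize}
Hence $s$ is $f$-good.

Conversely, assume that $s$ is $f$-good. Let
\[
N'=\{\,B'\in\insts(B)\mid s[B']\mbox{ is $1$-good but not $0$-good}\,\}.
\]
Let $G'$ consist of those $B'\in\insts(B)$ for which $s[B']$ is $0$-good, together with $\fin$ if $f=1$. By the inductive assumption, $(B,N',G')$ satisfies the three requirements of Df.\,\ref{def:covered}(c). It remains to show that it is in $\KK$. Suppose that a $d$-run $r$ for $B$ is bad w.r.t.\ this claim. Choose a neutral execution of $s[B']$ for each $B'\in N'$ output by $r$. Again there are three cases.
\begin{itemize}
\item The decisive element of $r$ is an atom $B'\notin N'\cup G'$. Then $s[B']$ has a bad execution, which gives a bad execution of $s$.
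\item It is $\fin\notin G'$. Then $f=0$, and we have a neutral execution of $s$.
\item The run $r$ is open. Then we have an open execution of $s$, and it is bad because $r$ is.
\end{itemize}
Each case contradicts $s$ being $f$-good. This proves (\ref{eq:W}).

Finally, fix $\Pi\in c(A)$, with entry states $s_1,\ldots,s_m$. By (R), a $(d+1)$-run that chooses $\Pi$ has the first non-neutral verdict of the executions of $s_1,\ldots,s_m$. If all of them are neutral then it is good iff $e=1$. So, by (\ref{eq:W}), each of the two alternatives of Df.\,\ref{def:covered} makes all such runs good.

Conversely, let all such runs be good. Take the least $i$ such that $s_i$ is $0$-good or is not $1$-good. The earlier states are $1$-good and have neutral executions. So $s_i$ has no bad execution, and therefore it is $0$-good. This is the first alternative. If there is no such $i$ then all the states are $1$-good and have neutral executions. Then $e=1$, which gives the second alternative.
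\qed
\end{proof}

\begin{proof}[of Th.\,\ref{th:cut}]
We use Lemmas \ref{lem:limits} and \ref{lem:step}.

1. Let $\KK$ be covered. We have $\KK\subseteq U_0$, and $\KK\subseteq U_d$ implies $\KK\subseteq F(\KK)\subseteq F(U_d)=U_{d+1}$. Hence $\KK\subseteq U_\infty$. Conversely, the set $U_\infty$ of all semi-valid claims is covered, as $U_\infty=F(U_\infty)$.

2. Let $\KK$ be recurrently covered. If its members of level less than $d$ are in $V_d$, then those of level at most $d$ are in $F(V_d)=V_{d+1}$. By induction, $\KK\subseteq V_\infty$. Conversely, let the level of a valid claim be the least $d$ such that the claim is in $V_d$. Then $d\geq1$, and the claim is in $F(V_{d-1})$. All members of $V_{d-1}$ are valid and have lower levels. So $V_\infty$ is recurrently covered.

The statements on completeness follow by the meaning of the claims $\kappa(A,H)$.
\qed
\end{proof}

\subsection*{Function-free programs}

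In both reductions below each $S_i$ is $\{g\}$, for a nullary predicate $g$. So (\ref{eq:split}) permits every $\Pi_i$ for every atom. An instance is negative iff $g$ has a finite $c$-tree without $\Box$.

\begin{proof}[of Th.\,\ref{th:limits}, part 1]
A negative instance is witnessed by a finite tree, so the problem is in $\mathrm{\Pi}^0_1$.

Every type-0 grammar can be effectively transformed into an equivalent one with rules of the forms $AB\to AC$, $A\to BC$, $A\to a$, $A\to\varepsilon$ \cite{Pen74}. So it is $\mathrm{\Sigma}^0_1$-hard to decide whether the start letter $z$ derives the empty word $\varepsilon$, for grammars in which each rule $\rho$ rewrites one letter in context:
\[
\alpha_\rho\, a_\rho\,\beta_\rho\ \to\ \alpha_\rho\, u_\rho\,\beta_\rho .
\]
Let $\Gamma$ be the set of all letters of such a grammar. For each rule $\rho$ take a new symbol $\hat\rho$, called a {\em mark}. Let
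\[
L=\{\varepsilon\}\ \cup\ \bigcup\nolimits_\rho \Gamma^*\alpha_\rho\,\hat\rho\,\beta_\rho\,\Gamma^* .
\]
Take a complete deterministic automaton for $L$, with states $1,\ldots,k$ and initial state $1$. Write $q\cdot x$ for the state reached from $q$ by a symbol $x$. For a tuple of variables $\bar Y=Y_1,\ldots,Y_k$ put $\bar Y^x=Y_{1\cdot x},\ldots,Y_{k\cdot x}$.

Each $a\in\Gamma$ becomes a predicate of arity $2k$. For $a\in\Gamma$, and for a rule $\rho$ with $u_\rho=b_1\cdots b_m$ ($m\geq0$), take the clauses
\[
\begin{array}{l@{\qquad}l}
\pr{read}_a: & a(\bar Y^{a},\bar Y).\\
\pr{mark}_\rho: & a_\rho(\bar Y^{\hat\rho},\bar Y).\\
\pr{rew}_\rho: & a_\rho(\bar X_0,\bar X_m)\gets b_1(\bar X_0,\bar X_1),\ldots,b_m(\bar X_{m-1},\bar X_m).
\end{array}
\]
The start clause is $g\gets z(\bar X,\bar Y)$, with $X_1$ replaced by a constant $\pr{on}$, and with $Y_q$ replaced by another constant $\pr{off}$ for each accepting state $q$. The program $\Pi_0$ consists of the start clause and all the clauses $\pr{read}_a$. For each rule $\rho$, the program $\Pi_\rho$ is $\Pi_0$ with $\pr{read}_{a_\rho}$ replaced by $\pr{mark}_\rho$ and $\pr{rew}_\rho$.

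We describe a sequence of resolution steps by a word $w$ in which some letters are {\em active}. The active letters correspond to the atoms of the query. After the start clause, $w$ is an active $z$. A clause $\pr{read}_a$ makes the selected letter inactive, $\pr{mark}_\rho$ replaces it by an inactive $\hat\rho$, and $\pr{rew}_\rho$ replaces it by $u_\rho$, all of whose letters are active.

The unifications of the sequence amount to the following equations. Attach a $k$-tuple of variables to each of the $|w|+1$ boundaries of the symbols of $w$. An inactive $x$ between $\bar X$ and $\bar Y$ contributes $X_q=Y_{q\cdot x}$ for all $q$. The first variable of the first tuple equals $\pr{on}$, and the variables of the last tuple with accepting indices equal $\pr{off}$.

Each variable is equated with at most one variable to its right. So two variables are connected by the equations between variables iff following these equations to the right leads from both to the same last variable. Hence the equations are unsolvable iff $w$ has no active letter and $w\in L$. A step therefore fails exactly when it leads to such a word.

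Assume that $z$ derives $\varepsilon$. Build a tree along this derivation, each time selecting the letter to be rewritten and the program $\Pi_\rho$ of the rule applied. The step by $\pr{mark}_\rho$ leads to a word from $L$. If it does not fail at once, choose $\Pi_0$ from then on. The word then stays the same, and the branch fails when its last active letter is read. The step by $\pr{rew}_\rho$ continues the derivation, and the last such step fails because $\varepsilon\in L$. We obtain a finite tree without $\Box$.

Assume now that $z$ does not derive $\varepsilon$, and take any finite tree for $g$. We follow a path from the root. The only choice ever offered is between some $\pr{rew}_\rho$ and $\pr{mark}_\rho$. Take $\pr{rew}_\rho$ if the current word has no mark and $\rho$ is applicable at the selected letter. Otherwise take $\pr{mark}_\rho$. Each word obtained in this way is derivable from $z$, or has a single mark $\hat\rho$ that does not stand in the context $\alpha_\rho,\beta_\rho$, or has at least two marks. None of these words is in $L$. So no step fails, and the path ends in $\Box$.

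Thus the instance is positive iff $z$ does not derive $\varepsilon$.
\qed
\end{proof}

\begin{proof}[of Th.\,\ref{th:limits}, part 2]
{\em Upper bound.}
Restrict the alphabet to the symbols of the input. Use the control (\ref{eq:split}), with one change: if it is empty for an atom with predicate $p$, let it contain just the program $\{p(\bar X)\gets p(\bar X)\}$. Then the finite pruned LD-trees are exactly the finite compatible trees built under the Prolog selection rule. By Th.\,\ref{th:cut}, we have to decide whether the greatest covered set contains $\kappa(A,A)$ for all $A\in S$.

Up to renaming, there are exponentially many atoms, and exponentially many states arising from the clauses. So there are doubly exponentially many claims. The greatest covered set is found by starting from all the claims and repeatedly deleting one that is not covered w.r.t.\ the current set. Each test takes time polynomial in the numbers of claims and states.

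\smallskip\noindent{\em Lower bound.}
For $s(n)\geq\log n$, alternating pushdown automata with an auxiliary work tape of size $s(n)$ accept exactly the languages in $\bigcup_{k}\mathrm{DTIME}(2^{2^{k\,s(n)}})$ \cite{LLS84}. So any language in 2EXPTIME is accepted by such an automaton $M$ with a polynomial work tape.

We may assume the following. Accepting configurations have no successors. The automaton rejects by emptying its stack, and never empties it otherwise. Each remaining configuration has two successors, possibly equal, in which the top symbol is replaced by $\ell\leq2$ symbols. For a given input, encode the state, work tape and head positions by a tuple $\bar x$ of polynomially many bits, and each stack symbol by a tuple $\bar u$ of bits.

For $j\in\{1,2\}$ and $\ell\in\{0,1,2\}$, let $t_{j\ell}(\bar x,\bar u,\bar x_0,\bar u_1,\ldots,\bar u_\ell)$ mean that $M$ can move from $\bar x$ to $\bar x_0$, replacing the top symbol $\bar u$ by $\bar u_1\cdots\bar u_\ell$. At an existential configuration only the $j$-th move counts, and at a universal one both do. A Boolean circuit for this relation can be built in polynomial time. So the relation is defined by one clause whose body generates the bits and lists the gates, together with facts for the bits and gates. Its calls terminate and have ground answers.

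The program $\Pi_j$ contains all these definitions, the clause $g\gets\pr{pop}(\bar x_{\rm in},\bar u_{\rm in},\bar Y)$ for the initial configuration, and for $\ell=0,1,2$ the clause
\[
\begin{array}{ll}
\pr{pop}(\bar X,\bar U,\bar X_\ell)\gets{} & t_{j\ell}(\bar X,\bar U,\bar X_0,\bar U_1,\ldots,\bar U_\ell),\\
& \pr{pop}(\bar X_0,\bar U_1,\bar X_1),\ldots,\pr{pop}(\bar X_{\ell-1},\bar U_\ell,\bar X_\ell).
\end{array}
\]
The configuration with $\bar x$ and stack $\bar u_1\cdots\bar u_h$ is represented by the query
\[
\pr{pop}(\bar x,\bar u_1,\bar Y_1),\ \pr{pop}(\bar Y_1,\bar u_2,\bar Y_2),\ \ldots,\ \pr{pop}(\bar Y_{h-1},\bar u_h,\bar Y_h),
\]
so $\Box$ represents rejection. Choose $\Pi_j$ in such a node and evaluate the calls of $t_{j\ell}$. In finitely many steps this leads to the representations of the $j$-th successor of an existential configuration, or of both successors of a universal one. For an accepting configuration it leads only to failure.

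Hence $g$ has a finite tree without $\Box$ iff $M$ has an accepting computation tree. As 2EXPTIME is closed under complement, the problem is 2EXPTIME-hard.
\qed
\end{proof}

\end{document}
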